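# An Exponential Cross-Validation Inequality with a Fast Rate for Empirical Risk Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In practice, the risk of a learning rule is estimated by cross-validation, and the rule is then refitted on the whole sample. The general guarantees for the refitted hypothesis are of two kinds. Either they assume that the rule is *stable*, or they are *sanity-check bounds*, which charge the same $\sqrt{d/n}$ for a class of VC dimension $d$ as the training error does.

We show that for empirical risk minimization neither the assumption nor this charge is needed. For every distribution, every sample size and a fixed number of folds, with probability $1-\delta$ the risk of the refitted hypothesis exceeds the cross-validation estimate by at most
$$O\Big(\sqrt{\log(1/\delta)/n}+d\log^2(en/d)/n\Big).$$
Thus the complexity of the class enters only at the fast rate of the realizable case, although no margin or convexity condition is imposed. Both terms are necessary up to logarithmic factors, and the bound is false for the resubstitution and the deleted estimates. We also obtain an empirical Bernstein version, and an oracle inequality for selecting a rule by cross-validation and then refitting it. The main tool is a Gaussian comparison for maxima of sums of random vectors, with a nearly optimal error and no condition on the covariance matrix.

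**Keywords:** cross-validation, empirical risk minimization, algorithmic stability, tail bounds, Efron–Stein inequality, Gaussian approximation.

## 1. Introduction

A central task of learning theory is to certify the risk of a hypothesis using the sample on which it was trained. Since Devroye and Wagner (1979), one route has gone through stability. Bousquet and Elisseeff (2002) derived exponential bounds from uniform stability, and these were sharpened by Feldman and Vondrák (2019), Bousquet et al. (2020), and Nguyen-Cung and Nguyen (2026). Abou-Moustafa and Szepesvári (2019) derived exponential bounds from the weaker, distribution dependent $L_q$ stability, and Yuan and Li (2023) improved the rates.

A second route treats empirical risk minimization (ERM) through the VC dimension. Kearns and Ron (1999) showed that the deleted estimate is then not much worse than the training error, and Cornec (2010) extended this to $K$ folds cross-validation (KFCV). As Aghbalou et al. (2022) point out, such bounds do not show that cross-validation has any advantage. Lower bounds on the mean squared error of KFCV are given by Nachum et al. (2025).

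The general guarantees for the hypothesis trained on the full sample thus fall into two groups:

1. *Dimension-free* bounds, which require stability coefficients to be small and known.
2. *Sanity-check* bounds, which apply to every ERM rule but carry the slow term $\sqrt{d/n}$.

One can avoid both by changing the target. The results of Blum et al. (1999) and van der Vaart et al. (2006) concern hypotheses trained on *subsamples*. Passing to the refitted hypothesis again calls for stability (Lecué and Mitchell, 2012), because more data can increase the risk, even for ERM (Loog et al., 2019).

Abou-Moustafa and Szepesvári (2019) name empirical, high probability confidence bounds as their goal, and ask how the number of folds should be chosen. The question we address is *whether cross-validation gives an exponential upper confidence bound for the refitted ERM hypothesis with neither a stability assumption nor the slow term*.

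The answer is positive. Theorem 1 gives such a bound. Its leading term is five times the Hoeffding margin of a single fold, and it does not depend on the hypothesis class.

The proof has two ingredients. The first is an exchange argument, which bounds the increase of the risk by the change of two normalized suprema when a fold is removed. The second is an exponential Efron–Stein type inequality for this change (Theorem 6). For Gaussian processes it follows from a rotation argument. The difficulty is to transfer it to empirical processes at a cost of nearly $d/n$. The usual Lindeberg method with a soft maximum (Chatterjee, 2005; Chernozhukov et al., 2014) would cost $(d/n)^{2/3}$. Approximations with rates near $n^{-1/2}$ are known for nondegenerate covariance matrices (Lopes, 2022; Chernozhukov et al., 2023), but the covariance of a loss class is typically close to singular. Theorem 5 replaces nondegeneracy by a log-concavity property that always holds.

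Several steps have clear precedents. Reading the risk of ERM off a supremum is the approach of Chatterjee (2014) and van de Geer and Wainwright (2017). Smoothing with the Gaussian summands that have already been swapped in is classical, and is used by Lopes (2022). The entropy bound in Lemma 9 is in the spirit of Russo and Zou (2016). The rotation argument is due to Maurey and Pisier (Pisier, 1986).

## 2. Setup and Notations

Let $\mathcal H$ be a hypothesis space, $\mathcal X$ an instance space, and $\ell:\mathcal H\times\mathcal X\to[0,1]$ a loss. To avoid questions of measurability we take $\mathcal H$ countable. The sample $S_n=(X_1,\dots,X_n)$ and the test point $X$ are i.i.d. with law $P$. The risk of $h$ is $R(h)=\mathbb E\,\ell(h,X)$, and $\hat R(h,S)$ is its average loss on a sample $S$. We write
$$\xi_j(h)=\sum_{i=1}^j\big(R(h)-\ell(h,X_i)\big).$$

Fix a function $\mathrm{pen}:\mathcal H\to[0,\infty)$. A rule $\mathcal A$ is a *penalized ERM rule* if, for every sample $S$ of any size $j$,
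$$\mathcal A(S)\in\arg\min_{h\in\mathcal H}\big\{\hat R(h,S)+\mathrm{pen}(h)/\sqrt j\big\}.$$
Ties may be broken in any way. When $\mathrm{pen}=0$ we call $\mathcal A$ an *ERM rule*. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

### 2.1 Risk Estimators

Fix $1\le m\le n/2$ and put $K=n/m$. For $B\subset\{1,\dots,n\}$, let $S_n^B$ and $S_n^{-B}$ be the examples with indices inside and outside $B$. For a fixed family $\mathcal B$ of sets of size $m$, the *cross-validation estimate* is
$$\hat R_{\rm CV}=\frac1{|\mathcal B|}\sum_{B\in\mathcal B}\hat R\big(\mathcal A(S_n^{-B}),S_n^B\big).$$
A single set gives the hold-out estimate, a partition gives the KFCV estimate, and the partition into singletons gives the *deleted estimate* $\hat R_{\rm DEL}$. In all cases $\mathbb E\hat R_{\rm CV}=\mathbb ER(\mathcal A(S_{n-m}))$. The *resubstitution estimate* is $\hat R_{\rm RES}=\hat R(\mathcal A(S_n),S_n)$.

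## 3. Notions of Stability for Learning Rules

The $L_q$ stability coefficient of a symmetric rule is
$$\beta_q=\big\|\ell(\mathcal A(S_n),X)-\ell(\mathcal A(S_n^{-\{1\}}),X)\big\|_q .$$
It can be large even for the simplest ERM rules. For the majority vote between the two constant classifiers, with fair coin labels and the zero-one loss, $\beta_q$ is of order $n^{-1/(2q)}$. The term $\sqrt{n\beta_2^2}$ in the bound of Abou-Moustafa and Szepesvári (2019) then grows with $n$.

An upper confidence bound needs much less. The hypothesis may change completely when a fold is put back, and its risk may go down. Only an increase of the risk matters.

**Definition (One-Sided Risk Stability).** A rule $\mathcal A$ has one-sided risk stability $\beta^+$ at level $\delta$ if, for each $B$ of size $m$,
$$\mathbb P\big\{R(\mathcal A(S_n))>R(\mathcal A(S_n^{-B}))+\beta^+\big\}\le\delta .$$

We will prove this property for every penalized ERM rule, so it does not have to be assumed or estimated.

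## 4. Main Results

Our only assumption measures the size of the class.

**Assumption 1.** For some $D\in[1,n]$ there is a map $\Pi:\mathcal H\to\mathcal H$ with at most $e^D$ values such that
$$\sup_h\mathbb E\big(\ell(h,X)-\ell(\Pi h,X)\big)^2\le \frac Dn,\qquad \mathbb E\sup_h|\xi_n(h)-\xi_n(\Pi h)|\le D .$$

A class with at most $e^D$ elements satisfies this with $\Pi$ the identity. A class of VC dimension $d$ satisfies it with $D$ of order $d\log(en/d)$, for every $P$ (Section 7). Throughout, we put
$$\Lambda=D\log(en/D).$$

**Theorem 1 (Cross-validation tail bound).** *Let $\mathcal A$ be a penalized ERM rule and let Assumption 1 hold. Let $\delta\in(0,1)$ and $t=\log(1/\delta)$. For each $B$ of size $m$, with probability at least $1-\delta$,*
$$R(\mathcal A(S_n))\le R(\mathcal A(S_n^{-B}))+4\sqrt{\frac{Kt}{2n}}+\frac{CK(\Lambda+Kt)}{n}.\tag{1}$$
*Moreover, with probability at least $1-\delta$,*
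$$R(\mathcal A(S_n))\le \hat R_{\rm CV}+5\sqrt{\frac{Kt}{2n}}+\frac{CK(\Lambda+Kt)}{n}.\tag{2}$$

The proof is in Section 6. It also shows that if $\mathcal A$ minimizes its objective only up to an error $\varepsilon$, then both bounds hold with an additional term $4K\varepsilon$.

For comparison, the known bound for ERM over a VC class (Cornec, 2010, with the logarithm removed by chaining) is
$$R(\mathcal A(S_n))\le\hat R_{\rm CV}+C\sqrt{(d+t)/n}.$$
It is obtained from $\hat R_{\rm CV}\ge\hat R_{\rm RES}$, so it can never improve on the VC bound. For fixed $K$, Theorem 1 replaces the complexity term by its square, up to logarithms. In particular, when $d\le\sqrt n/\log^2 n$, the margin in (2) has the order that an independent test set of size $n$ would give.

The leading term can also adapt to the observed error.

**Theorem 2 (Empirical Bernstein form).** *Let $\mathcal A$ be an ERM rule, let $\hat R_{\rm CV}$ be its KFCV estimate, and let Assumption 1 hold. With $t=\log(2/\delta)$, with probability at least $1-\delta$,*
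$$R(\mathcal A(S_n))\le\hat R_{\rm CV}+C\sqrt{\frac{\hat R_{\rm CV}\,Kt}{n}}+\frac{CK(\Lambda+Kt)}{n}.$$

The proof is in Appendix C. Since our bounds are exponential, they can also be applied to many rules at once.

**Theorem 3 (Selection followed by refitting).** *Let $\mathcal A_1,\dots,\mathcal A_J$, $J\ge2$, be penalized ERM rules, each with its own penalty and its own class satisfying Assumption 1. Let $\hat\jmath$ minimize the cross-validation estimate. Then*
$$\mathbb ER(\mathcal A_{\hat\jmath}(S_n))\le\min_j\mathbb ER(\mathcal A_j(S_{n-m}))+5\sqrt{\frac{K\log J}{2n}}+\frac{CK(\Lambda+K\log J)}{n}.$$

The left-hand side is the risk of the refitted hypothesis. The oracle on the right is the actual performance of the best rule, which may be far better than its VC bound.

The next result shows that the choice of the estimate matters, and that both terms in (2) are needed.

**Proposition 4.** *Let $C\le D\le n$, and let $K$ divide $n$ with $2\le K\le cD$. For each item below there is a binary classification problem with $|\mathcal H|\le e^D$ in which the stated event has probability at least $c$.*

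1. *For every ERM rule, $\hat R_{\rm DEL}=\hat R_{\rm RES}\le R(\mathcal A(S_n))-c\sqrt{D/n}$.*
2. *For every ERM rule, the KFCV estimate is at most $R(\mathcal A(S_n))-c\sqrt{K/n}$.*
3. *For the ERM rule that returns the first minimizer in a fixed list, the KFCV estimate is at most $R(\mathcal A(S_n))-cD/n$.*

The proof is in Appendix D. At a constant confidence level, the leading term of (2) therefore has the right dependence on $K$. For fixed $K$, the whole bound is optimal up to the factor $\log(en/D)$. In particular, using many folds has a real cost: with $K=n$ the slow term returns.

## 5. Main Tool

### 5.1 A Gaussian Comparison for Arbitrary Covariances

For $u\in\mathbb R^M$ let $L(u)=\log\sum_g e^{u_g}$, so that $0\le L(u)-\max_gu_g\le\log M$. For $x=(u,v)\in\mathbb R^M\times\mathbb R^M$ define
$$f(x)=\exp\big(\lambda(L(u)-L(v))\big).$$

**Theorem 5.** *Let $1\le D\le n$, $M\le e^D$, $N\le n$ and $|\lambda|\le1/8$. Let $W_1,\dots,W_N$ be i.i.d. centered vectors in $[-1,1]^{2M}$ whose coordinates have variance at most $\sigma^2$. Let $G$ be a centered Gaussian vector with the covariance of $W_1$. Then, for every $x$,*
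$$\Big|\log\mathbb Ef\Big(x+\sum_{i=1}^NW_i\Big)-\log\mathbb Ef\big(x+\sqrt N\,G\big)\Big|\le C|\lambda|\,(\Lambda+n\sigma^2\lambda^2).$$

To see the strength of this bound, set the second half of the coordinates to zero, divide by $|\lambda|$, and let $\lambda\to0$. This gives
$$\Big|\mathbb E\max_g\frac1{\sqrt n}\sum_{i=1}^nW_{i,g}-\mathbb E\max_gG_g\Big|\le\frac{CD\log(en/D)}{\sqrt n}$$
for every covariance matrix.

The proof is in Appendix A, and its idea is as follows. The gradient of a smoothed maximum is the vector of probabilities with which the coordinates are selected. Each probability is log-concave, so it can exceed its linear approximation only by a term quadratic in its score. The probabilities sum to one, so their total shortfall equals their total excess. Hence the third-order Taylor remainder is bounded by a Fisher information. After $k$ Gaussian summands have been added, this information is $O(D/k)$, and summing over $k$ gives $\Lambda$.

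### 5.2 An Exponential Efron–Stein Inequality for Suprema

Let $n'=n-m$, and define $\theta\in(0,\pi/4]$ by $\cos\theta=\sqrt{n'/n}$. Fix a nonempty set $\mathcal H_0\subset\mathcal H$ and a number $\sigma>0$ such that
$$\operatorname{Var}\ell(h,X)\le\sigma^2\quad\text{and}\quad\operatorname{Var}\ell(\Pi h,X)\le\sigma^2\qquad\text{for all }h\in\mathcal H_0.\tag{3}$$
The choice $\mathcal H_0=\mathcal H$, $\sigma=1/2$ is always allowed.

**Theorem 6.** *Let Assumption 1 and (3) hold. For a function $o:\mathcal H_0\to[0,\infty)$, let $Z_j=\sup_{h\in\mathcal H_0}\{\xi_j(h)/\sqrt j-o(h)\}$. Then, for $|\lambda|\le1/16$,*
$$\log\mathbb E\exp\big(\lambda\sqrt{n'}\,(Z_n-Z_{n'})\big)\le\tfrac12\lambda^2\sigma^2n'\theta^2+C|\lambda|\,(\Lambda+n\sigma^2\lambda^2).$$

The proof is in Appendix B. Note that the difference $Z_n-Z_{n'}$ is not centered. Each supremum can be of order $\sqrt D$, and the theorem says that these contributions cancel up to $\Lambda/\sqrt n$.

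## 6. Proof of Theorems 1 and 3

We keep a general $\mathcal H_0$, since Theorem 2 will need it. Fix $B$, and relabel the examples so that $B$ consists of the last $m$ indices. Let $\hat h$ and $\hat h'$ be the hypotheses returned with and without $B$. We use only that they minimize their objectives and that $\hat h'$ is independent of $S_n^B$, so the relabeling is harmless. Decompose
$$R(\hat h)-\hat R(\hat h',S_n^B)=\underbrace{R(\hat h)-R(\hat h')}_{\rm I}+\underbrace{R(\hat h')-\hat R(\hat h',S_n^B)}_{\rm II}.$$
For $\tau\ge0$, put
$$r(\tau)=\frac{\tau}{m}\Big(\Lambda+\frac{n\sigma^2\tau^2}{m^2}\Big).$$

### 6.1 Upper Bounding Term I

**Lemma 7.** *There is a random variable $T_1$ such that $\mathrm I\le T_1$ whenever $\hat h,\hat h'\in\mathcal H_0$, and*
$$\log\mathbb Ee^{\tau T_1}\le 8\sigma^2\tau^2/m+Cr(\tau)\qquad\text{for }0\le\tau\le m/96 .$$

*Proof.* For $y\ge0$ define
$$Z_j(y)=\sup_{h\in\mathcal H_0}\big\{\xi_j(h)/\sqrt j-yR(h)-\mathrm{pen}(h)\big\}.$$
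At $y=\sqrt j$, the expression in braces is $-\sqrt j$ times the objective of the rule. Put $s=\sqrt n$ and $s'=\sqrt{n'}$. If $\hat h,\hat h'\in\mathcal H_0$, then $\hat h$ attains $Z_n(s)$ and $\hat h'$ attains $Z_{n'}(s')$. Using each of them as a candidate at the other value of $y$ gives
$$Z_n(s')\ge Z_n(s)+(s-s')R(\hat h),\qquad Z_{n'}(s)\ge Z_{n'}(s')-(s-s')R(\hat h').$$
Adding these inequalities, we get
$$\mathrm I\le T_1:=\frac{[Z_n(s')-Z_{n'}(s')]-[Z_n(s)-Z_{n'}(s)]}{s-s'}.$$
(An optimization error $\varepsilon$ would add $(s+s')\varepsilon/(s-s')\le4K\varepsilon$ here.)

Within each bracket the two suprema have the same offset, so Theorem 6 applies. Let
$$a=s'(s-s')=\frac{m\cos\theta}{1+\cos\theta}\ge \frac m3,\qquad \lambda=\frac{2\tau}{a}\le\frac1{16}.$$
By the Cauchy–Schwarz inequality and Theorem 6 at $\lambda$ and $-\lambda$,
$$\log\mathbb Ee^{\tau T_1}\le\frac{2\tau^2\sigma^2\theta^2}{(s-s')^2}+Cr(\tau).$$
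Since $m=n\sin^2\theta$, we have $s-s'=\sqrt n(1-\cos\theta)=\sqrt m\tan(\theta/2)\ge\sqrt m\,\theta/2$. The claim follows. ∎

### 6.2 Upper Bounding Term II

Let $T_2=\mathrm{II}\cdot\mathbf 1\{\hat h'\in\mathcal H_0\}$. Given $S_n^{-B}$, this is an average of $m$ independent centered variables, each bounded by one and with variance at most $\sigma^2$. Bennett's bound gives, for $0\le\tau\le m$,
$$\log\mathbb Ee^{\tau T_2}\le m\sigma^2\Big(e^{\tau/m}-1-\frac\tau m\Big)\le\frac{\sigma^2\tau^2}{2m}+r(\tau).$$

### 6.3 Combining the Terms

Let $T$ be the average of $T_1+T_2$ over $B\in\mathcal B$. If $\mathcal A(S_n)$ and all the $\mathcal A(S_n^{-B})$ lie in $\mathcal H_0$, then $R(\mathcal A(S_n))-\hat R_{\rm CV}\le T$. Jensen's inequality over $B$, followed by Hölder's inequality with exponents $5/4$ and $5$, gives
$$\log\mathbb Ee^{\tau T}\le\frac{25\sigma^2\tau^2}{2m}+Cr(\tau)\qquad\text{for }0\le\tau\le m/120 .$$
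For $t>0$ choose $\tau=\min\{m/120,\ \sqrt{2mt}/(5\sigma)\}$. Then $n\sigma^2\tau^2/m^2\le Kt$, and
$$\frac{t+\log\mathbb Ee^{\tau T}}{\tau}\le5\sigma\sqrt{\frac{2t}m}+\frac{C(\Lambda+Kt)}m.\tag{4}$$
By Markov's inequality, $T$ exceeds the left-hand side with probability at most $e^{-t}$. Taking $\mathcal H_0=\mathcal H$ and $\sigma=1/2$ proves (2). The same calculation for $T_1$ alone, with $4$ in place of $5$, proves (1).

For Theorem 3, let $T^{(j)}$ and $\hat R^{(j)}_{\rm CV}$ belong to the rule $\mathcal A_j$. Then
$$R(\mathcal A_{\hat\jmath}(S_n))\le\min_j\hat R^{(j)}_{\rm CV}+\max_jT^{(j)}.$$
The expectation of the minimum is at most $\min_j\mathbb ER(\mathcal A_j(S_{n-m}))$. The expectation of the maximum is at most $\tau^{-1}\log\sum_j\mathbb Ee^{\tau T^{(j)}}$, which is bounded by (4) with $t=\log J$. ∎

## 7. Example (Application to VC Classes)

Let $\mathcal N(u)$ be the supremum, over all distributions $Q$, of the $L_2(Q)$ covering number of $\{\ell(h,\cdot):h\in\mathcal H\}$ at radius $u$. If this class has pseudo-dimension $d\ge1$, then $\log\mathcal N(u)\le Cd\log(e/u)$ for $u\le1$ (Haussler, 1995). For binary classifiers with the zero-one loss, $d$ is the VC dimension.

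We use the local maximal inequality of van der Vaart and Wellner (2011, Theorem 2.1). It states that for a class of functions $\phi$ with $|\phi|\le1$, $\mathbb E\phi(X)^2\le\epsilon^2<1$ and uniform covering numbers $\mathcal N'$,
$$\mathbb E\sup_\phi\Big|\sum_{i=1}^n\big(\phi(X_i)-\mathbb E\phi(X)\big)\Big|\le C\Big(\sqrt n\,\mathcal J+\frac{\mathcal J^2}{\epsilon^2}\Big),\qquad \mathcal J=\int_0^\epsilon\sqrt{1+\log\mathcal N'(u)}\,du .$$

Take $\epsilon^2=d/n$, and let $\Pi$ map each hypothesis to a nearest point of a minimal $\epsilon$-net in $L_2(P)$. The functions $\ell(h,\cdot)-\ell(\Pi h,\cdot)$ have $\log\mathcal N'(u)\le Cd\log(e/u)$, so $\mathcal J\le C\epsilon\sqrt{d\log(en/d)}$. Hence Assumption 1 holds with $D=Cd\log(en/d)$, provided that this is at most $n$. Otherwise the bound below is trivial.

**Corollary.** *Consider any ERM rule over a class of pseudo-dimension $d\le n$, any distribution, and KFCV with a fixed $K$. With probability at least $1-\delta$,*
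$$R(\mathcal A(S_n))\le\hat R_{\rm CV}+C_K\left(\sqrt{\frac{\hat R_{\rm CV}\log(2/\delta)}n}+\frac{d\log^2(en/d)+\log(2/\delta)}n\right),$$
*where $C_K$ depends only on $K$.*

The relative deviation bound for the training error (Vapnik, 1998) has the same shape, but with $d\log(en/d)+\log(1/\delta)$ under the square root. Cross-validation removes the dimension from that term at every noise level.

The same argument covers larger classes. Suppose that $\log\mathcal N(u)\le Au^{-p}$ with $1\le A<n$ and $0<p<2$. Solving $n\epsilon^2=A\epsilon^{-p}$ gives $D/n=C_p(A/n)^{2/(2+p)}$, which is again the familiar fast rate of the class.

## 8. Concluding Remarks

We have shown that empirical risk minimizers are automatically stable in the one direction that an upper confidence bound requires. As a result, cross-validation certifies the refitted hypothesis at every sample size, with exponential confidence and with the complexity of the class in a second-order term. The guarantee is one-sided. If the learning curve drops between $n-m$ and $n$, the estimate is pessimistic, on average, by the size of the drop.

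Three questions remain. We do not know whether the logarithm in $\Lambda$ is needed. For a growing number of folds, our complexity term is $K\Lambda/n$ while our lower bound is $D/n$. Finally, we have not computed or optimized the constant $C$, which a numerical use of the bounds would require.

## Appendix A. Proof of Theorem 5

For each pair $\alpha=(g,g')\in\{1,\dots,M\}^2$ define
$$p_\alpha(u,v)=\exp\big(u_g+v_{g'}-(1-\lambda)L(u)-(1+\lambda)L(v)\big).$$
For a direction $z=(z^{(1)},z^{(2)})$, let $\zeta_\alpha(z)=\lambda(z^{(1)}_g-z^{(2)}_{g'})$. Since $p_\alpha=f\cdot e^{u_g-L(u)}e^{v_{g'}-L(v)}$, we have
$$f=\sum_\alpha p_\alpha,\qquad \partial_zf=\sum_\alpha\zeta_\alpha(z)\,p_\alpha .$$
The function $L$ is convex and $1$-Lipschitz for $\|\cdot\|_\infty$. Hence $\log p_\alpha$ is concave and $4$-Lipschitz, and $\log f$ is $2|\lambda|$-Lipschitz.

Fix an integer $k\ge0$, and let $F(x)=\mathbb Ef(x+\sqrt kG)$ and $P_\alpha(x)=\mathbb Ep_\alpha(x+\sqrt kG)$. These functions are smooth, their logarithms inherit the Lipschitz bounds, and
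$$F=\sum_\alpha P_\alpha,\qquad\partial_zF=\sum_\alpha\zeta_\alpha(z)P_\alpha.\tag{5}$$
Write $G=\Sigma^{1/2}\Gamma$ with $\Gamma$ standard Gaussian. Marginals of log-concave functions are log-concave (Prékopa, 1973), so each $P_\alpha$ is log-concave.

For a fixed $x$, put
$$\pi_\alpha=\frac{P_\alpha(x)}{F(x)},\qquad a_\alpha(z)=\partial_z\log P_\alpha(x),\qquad Q(z)=\sum_\alpha\pi_\alpha\big(a_\alpha(z)^2+\zeta_\alpha(z)^2\big).$$
Then $\pi$ is a probability vector, $|a_\alpha(z)|\le4\|z\|_\infty$, and $Q$ is a quadratic form.

**Lemma 8.** *If $0<b\le1$ and $\|z\|_\infty\le2b$, then*
$$\big|F(x+z)-F(x)-\partial_zF(x)-\tfrac12\partial_z^2F(x)\big|\le C|\lambda|\,b\,Q(z)\,F(x).$$

*Proof.* For $s\in[0,1]$ define
$$\varphi(s)=\frac{F(x+sz)}{F(x)},\qquad e_\alpha(s)=\frac{P_\alpha(x+sz)}{P_\alpha(x)}-1-sa_\alpha .$$
The first identity in (5) gives $\varphi'(0)=\sum\pi_\alpha a_\alpha$. The second gives $\varphi'(0)=\sum\pi_\alpha\zeta_\alpha$ and $\varphi''(0)=\sum\pi_\alpha a_\alpha\zeta_\alpha$. Therefore $|\varphi''(0)|\le Q(z)$, and
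$$\sum_\alpha\pi_\alpha e_\alpha(s)=\varphi(s)-1-s\varphi'(0),\tag{6}$$
$$\sum_\alpha\pi_\alpha\zeta_\alpha e_\alpha(s)=\varphi'(s)-\varphi'(0)-s\varphi''(0).\tag{7}$$
Let $E=\max_{s\in[0,1]}\sum\pi_\alpha|e_\alpha(s)|$. Since $|\zeta_\alpha|\le4|\lambda|b\le1/2$, integrating (7) gives
$$\big|\varphi(s)-1-s\varphi'(0)-\tfrac12s^2\varphi''(0)\big|\le4|\lambda|bE\le E/2.\tag{8}$$
By log-concavity and $|a_\alpha|\le8$,
$$e_\alpha(s)\le e^{sa_\alpha}-1-sa_\alpha\le Ca_\alpha^2 .$$
Now use $|e_\alpha|=2\max(e_\alpha,0)-e_\alpha$, and then (6) and (8):
$$\sum_\alpha\pi_\alpha|e_\alpha(s)|\le CQ(z)+|\varphi(s)-1-s\varphi'(0)|\le CQ(z)+E/2 .$$
Hence $E\le CQ(z)$, and the first inequality in (8) at $s=1$ finishes the proof. ∎

**Lemma 9.** *$\mathbb EQ(W_1)\le C(\min\{1,D/k\}+\sigma^2\lambda^2)$, where the minimum is $1$ for $k=0$.*

*Proof.* We have $\mathbb E\zeta_\alpha(W_1)^2\le4\sigma^2\lambda^2$ and $a_\alpha(W_1)^2\le16$. It remains to prove, for $k\ge1$, that
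$$\sum_\alpha\pi_\alpha\,\mathbb Ea_\alpha(W_1)^2\le4D/k+4\sigma^2\lambda^2.\tag{9}$$
Below, $p_\alpha$ and $f$ are evaluated at $x+\sqrt k\,\Sigma^{1/2}\Gamma$. Let $\nu_\alpha$ be the law with density $p_\alpha/P_\alpha(x)$ with respect to the law of $\Gamma$. Denote its mean by $\mu_\alpha$, and its relative entropy with respect to the law of $\Gamma$ by $\mathrm{KL}_\alpha$.

Gaussian integration by parts gives $\mu_\alpha=\sqrt k\,\Sigma^{1/2}\nabla\log P_\alpha(x)$. Thus $\mathbb Ea_\alpha(W_1)^2=\|\mu_\alpha\|_2^2/k$. The variational formula for relative entropy, applied to the function $\langle\mu_\alpha,\cdot\rangle$, gives $\|\mu_\alpha\|_2^2\le2\,\mathrm{KL}_\alpha$.

Since $p_\alpha\le f$ and $P_\alpha(x)=\pi_\alpha F(x)$,
$$\sum_\alpha\pi_\alpha\mathrm{KL}_\alpha=\sum_\alpha\mathbb E\Big[\frac{p_\alpha}{F(x)}\log\frac{p_\alpha}{P_\alpha(x)}\Big]\le\sum_\alpha\pi_\alpha\log\frac1{\pi_\alpha}+\mathbb E\Big[\frac f{F(x)}\log\frac f{F(x)}\Big].$$
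The first term is at most $\log M^2\le2D$. By the Gaussian logarithmic Sobolev inequality, the second is at most $\frac k2\sup w^\top\Sigma w$, where $w$ ranges over the values of $\nabla\log f$. As $\|w\|_1\le2|\lambda|$, this is at most $2k\sigma^2\lambda^2$. This proves (9). ∎

**Replacing one summand.** A Gaussian increment is unbounded, so Lemma 8 does not apply to it. We reach it through bounded increments instead. Let $\varepsilon_k=|\lambda|(\min\{1,D/k\}+\sigma^2\lambda^2)$. For random vectors $U$ and $U'$ define
$$\Delta(U,U')=\sup_x\big|\log\mathbb EF(x+U)-\log\mathbb EF(x+U')\big| .$$
This quantity satisfies the triangle inequality. By conditioning, it does not increase when the same independent vector is added to $U$ and $U'$.

Let $W_1,W_2,\dots$ be an infinite i.i.d. sequence. For $0<b\le1$, the vectors $bW_1$ and $b(W_1+W_2)/\sqrt2$ are centered, have covariance $b^2\Sigma$, and have sup norm at most $2b$. By Lemmas 8 and 9, their values of $\mathbb EF(x+U)/F(x)$ differ by at most $Cb^3\varepsilon_k$. Both values are at least $e^{-1/2}$, because $\log F$ is $2|\lambda|$-Lipschitz. Hence
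$$\Delta\big(bW_1,\ b(W_1+W_2)/\sqrt2\big)\le Cb^3\varepsilon_k .$$

Let $U_l=2^{-l/2}(W_1+\dots+W_{2^l})$. Splitting its $2^l$ summands one at a time gives $\Delta(U_l,U_{l+1})\le C2^{-l/2}\varepsilon_k$. So $\Delta(W_1,U_l)\le C\varepsilon_k$ for all $l$.

By the central limit theorem, $U_l$ converges in law to $G$. The variables $F(x+U_l)$ are uniformly integrable, since $\log F$ is Lipschitz and the coordinates of $U_l$ are sub-Gaussian uniformly in $l$. Letting $l\to\infty$ for each $x$, we obtain
$$\Delta(W_1,G)\le C\varepsilon_k.\tag{10}$$

**Replacing all summands.** Let $H_k=\log\mathbb Ef(x+W_1+\dots+W_{N-k}+\sqrt kG)$, with $G$ independent of the $W_i$. Conditioning on $W_1,\dots,W_{N-k-1}$ and using (10) gives $|H_k-H_{k+1}|\le C\varepsilon_k$. Finally,
$$\sum_{k=0}^{N-1}\min\{1,D/k\}\le1+\int_0^n\min\{1,D/y\}\,dy=1+\Lambda\le2\Lambda .$$
Therefore $|H_0-H_N|\le C|\lambda|(\Lambda+n\sigma^2\lambda^2)$. ∎

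## Appendix B. Proof of Theorem 6

**Discretization.** For $g\in\Pi(\mathcal H_0)$ let $x_g=-\sqrt{n'}\inf\{o(h):h\in\mathcal H_0,\ \Pi h=g\}$, and put
$$u_g=x_g+\cos\theta\,\xi_n(g),\qquad v_g=x_g+\xi_{n'}(g),\qquad\Omega_j=\sup_{h\in\mathcal H}|\xi_j(h)-\xi_j(\Pi h)| .$$
Then
$$\big|\sqrt{n'}(Z_n-Z_{n'})-(L(u)-L(v))\big|\le2D+\Omega_n+\Omega_{n'}.\tag{11}$$

We use Bousquet's inequality (Boucheron et al., 2013, Theorem 12.5). If $Z$ is a supremum of sums of i.i.d. centered terms bounded above by one, and each sum has variance at most $w$, then $\log\mathbb Ee^{Z-\mathbb EZ}\le(e-2)(2\mathbb EZ+w)$. Apply this to $Z=\Omega_j/2$ with $w=D/4$. Jensen's inequality gives $\mathbb E\Omega_j\le\mathbb E\Omega_n\le D$, so
$$\log\mathbb Ee^{\Omega_j/2}\le2D\qquad\text{for }j\le n.\tag{12}$$

**Gaussian comparison.** Let $Y_i=(R(g)-\ell(g,X_i))_{g\in\Pi(\mathcal H_0)}$, with covariance matrix $\Sigma_0$. The vector $(u,v)-(x,x)$ is the sum of the $n'$ i.i.d. vectors $(\cos\theta\,Y_i,Y_i)$, $i\le n'$, and the $m$ i.i.d. vectors $(\cos\theta\,Y_i,0)$, $i>n'$. Apply Theorem 5 to each group in turn, conditionally on the other. For $|\lambda|\le1/8$ this gives
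$$\log\mathbb Ee^{\lambda(L(u)-L(v))}\le\log\mathbb Ee^{\lambda(\Psi(\Gamma_\theta)-\Psi(\Gamma_0))}+C|\lambda|(\Lambda+n\sigma^2\lambda^2).\tag{13}$$
Here $\Psi(y)=L(x+\sqrt{n'}\,\Sigma_0^{1/2}y)$ and $\Gamma_\phi=\Gamma\cos\phi+\Gamma'\sin\phi$, with $\Gamma$ and $\Gamma'$ independent standard Gaussian vectors. We used the identity $\sqrt m\cos\theta=\sqrt{n'}\sin\theta$.

**Rotation.** The gradient of $L$ is a probability vector, so $\|\nabla\Psi\|_2^2\le n'\sigma^2$. For each $\phi$, the derivative $\dot\Gamma_\phi$ is standard Gaussian and independent of $\Gamma_\phi$. Writing $\Psi(\Gamma_\theta)-\Psi(\Gamma_0)$ as an integral over $\phi$ and applying Jensen's inequality, we get
$$\mathbb Ee^{\lambda(\Psi(\Gamma_\theta)-\Psi(\Gamma_0))}\le\frac1\theta\int_0^\theta\mathbb Ee^{\lambda\theta\langle\nabla\Psi(\Gamma_\phi),\dot\Gamma_\phi\rangle}\,d\phi\le e^{\lambda^2\sigma^2n'\theta^2/2}.\tag{14}$$

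**Conclusion.** Let $0<|\lambda|\le1/16$ and $q=1/(1-4|\lambda|)$. Then $q\le1+6|\lambda|$ and $q|\lambda|\le1/8$. By (11) and Hölder's inequality,
$$\log\mathbb Ee^{\lambda\sqrt{n'}(Z_n-Z_{n'})}\le2|\lambda|D+\frac1q\log\mathbb Ee^{q\lambda(L(u)-L(v))}+4|\lambda|\log\mathbb Ee^{(\Omega_n+\Omega_{n'})/4}.$$
By (12) and the Cauchy–Schwarz inequality, the last term is at most $8|\lambda|D$. By (13) and (14), the middle term is at most $\frac q2\lambda^2\sigma^2n'\theta^2+C|\lambda|(\Lambda+n\sigma^2\lambda^2)$. Replacing the factor $q$ by $1$ costs at most $3n\sigma^2|\lambda|^3$. ∎

## Appendix C. Proof of Theorem 2

Let $R^*=\inf_hR(h)$ and $y=t+\log(3K+3)$. Since $t\ge\log2$, we have $y\le CKt$.

Consider one of the $K+1$ training samples, of size $j\in\{n',n\}$, and define $\xi_j$ and $\Omega_j$ from that sample. Use Bernstein's inequality with a union bound over the values of $\Pi$, together with (12). With probability at least $1-3e^{-y}$, we have $\Omega_j\le4D+2y$ and, for all $h$,
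$$|\xi_j(\Pi h)|\le\sqrt{2j\,\mathbb E\ell(\Pi h,X)^2\,(D+y)}+D+y .$$
By Assumption 1, $\mathbb E\ell(\Pi h,X)^2\le2R(h)+2D/n$. So on this event
$$|\xi_j(h)|\le jR(h)/3+C(D+y)\qquad\text{for all }h,$$
and every empirical risk minimizer has risk at most $\rho:=2R^*+C(D+y)/n$.

Thus, with probability at least $1-e^{-t}$, all $K+1$ hypotheses lie in the deterministic set $\mathcal H_0=\{h:R(h)\le\rho\}$. This set satisfies (3) with $\sigma^2=2\rho+2D/n$. Write $R=R(\mathcal A(S_n))$, and note that $R^*\le R$. By (4), with probability at least $1-2e^{-t}=1-\delta$,
$$R\le\hat R_{\rm CV}+a\sqrt R+b,\qquad a=C\sqrt{t/m},\quad b=C(\Lambda+Kt)/m .$$
It follows that $\sqrt R\le a+\sqrt{\hat R_{\rm CV}}+\sqrt b$. Substituting this on the right-hand side proves the theorem. ∎

## Appendix D. Proof of Proposition 4

Any finite family of independent Bernoulli losses is a classification problem: the input is a vector of independent bits, the label is $0$, and each hypothesis predicts one of the bits.

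For items 1 and 2 we use $M$ fair bits, so every hypothesis has risk $1/2$. Let $N_g$ be the number of correct predictions of $g$ on $S_n$ minus the number of its errors. Define $N_g^B$ and $N_g^{-B}$ in the same way on $S_n^B$ and $S_n^{-B}$. These are sums of independent random signs, and ERM maximizes them.

Let $c_0$ be a small constant. For $1\le\kappa\le c_0D$, put $\tau=\sqrt{n\kappa}\le n/4$ and $p=\mathbb P\{N_1\ge\tau\}$. The standard lower bound on binomial tails gives $p\ge e^{-C\kappa}\ge e^{-D}$. For a constant $\epsilon\le1/6$, take $M=\lceil\epsilon/p\rceil$. Then $M\le e^D$ and $(M-1)p\le\epsilon\le Mp$.

**Item 1.** Take $\kappa=c_0D$. The ratio of consecutive binomial probabilities gives $\mathbb P\{N_1\ge\tau-2\}\le3p$. So with probability at least $Mp(1-3\epsilon)\ge\epsilon/2$, one $N_g$ is at least $\tau$ and all the others are below $\tau-2$. On this event, deleting one example does not change the minimizer. Hence $\hat R_{\rm DEL}=\hat R_{\rm RES}\le1/2-\tau/(2n)$.

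**Item 2.** Take $\kappa=K$, so that $\tau=K\sqrt m$. Let $\eta=1/200$ and $a=\min\{m,(1+\eta^{-1/2})\sqrt m\}$. A sum of $m$ random signs is at least $a$ with probability at least some universal $c_1>0$. This follows from the central limit theorem for large $m$, and from $a\le m$ for small $m$. Choose $\epsilon=\eta c_1$.

Condition on $N_1=z\ge\tau$, and fix a fold $B$. Then $N_1^B$ has mean $z/K$ and variance at most $m$. By Chebyshev's inequality and $N_1^B\le m$, we have $N_1^{-B}\ge\tau-a$ with probability at least $1-\eta$. For $g\ne1$, independence gives $c_1\mathbb P\{N_g^{-B}\ge\tau-a\}\le p$. Hence the hypothesis $g_B$ chosen without $B$ differs from $1$ with probability at most $2\eta$.

Now write
$$2n\big(\tfrac12-\hat R_{\rm CV}\big)=z+\sum_B\big(N^B_{g_B}-N_1^B\big)\mathbf 1\{g_B\ne1\}.$$
For $g\ne1$, the sum $N_g^B$ is independent of the pair $(g_B,N_1)$. So the last sum has expected absolute value at most
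$$K\big(2\eta\sqrt m+2\eta z/K+\sqrt{2\eta m}\big)\le(4\eta+\sqrt{2\eta})\,z\le z/8 .$$
By Markov's inequality and a union bound, with conditional probability at least $3/4-\epsilon\ge1/2$ we have both $\hat R_{\rm CV}\le1/2-\tau/(4n)$ and $N_g<\tau$ for all $g\ne1$.

The same argument applies with any hypothesis in place of $1$, and the resulting events are disjoint. Their total probability is at least $Mp/2\ge\epsilon/2$.

**Item 3.** Let $\rho=D/(10n)$. The list consists of three groups with independent losses, in this order:

- $\lceil(1-\rho)^{-(n-m/2)}\rceil$ hypotheses of risk $\rho$;
- $\lceil4(1-2\rho)^{-n}\rceil$ hypotheses of risk $2\rho$;
- one hypothesis of risk $0$.

For $D\ge C$ the list has at most $e^D$ entries. The rule returns the first entry that makes no errors. Since $K\le cD$, the number $\rho m=D/(10K)$ exceeds any prescribed constant once $c$ is small enough.

On $S_n$, the first group contains an error-free entry with probability at most $2e^{-\rho m/2}\le0.01$. The second group contains none with probability at most $e^{-4}\le0.02$. So $R(\mathcal A(S_n))=2\rho$ with probability at least $0.97$.

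On $n-m$ examples, the first group contains no error-free entry with probability at most $\exp(-e^{\rho m/2})\le0.01$. Hence $\mathbb E\hat R_{\rm CV}\le1.01\rho$, and Markov's inequality gives $\mathbb P\{\hat R_{\rm CV}\ge1.5\rho\}\le0.68$. Therefore $R(\mathcal A(S_n))-\hat R_{\rm CV}\ge\rho/2$ with probability at least $0.29$. ∎
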